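\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uip}{\textsc{uip}}

\begin{document}

\title{Oracle identification for arbitrary unitaries and block-encoded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
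\maketitle

\begin{abstract}
Suppose that an unknown matrix with $d$ columns is one of $M$ known candidates, and that it is a block of a unitary $U$ for which we can apply controlled-$U$ and controlled-$U^\dagger$. We show that the matrix can be learned to error $\varepsilon$ in operator norm with $\widetilde O((\sqrt{d\log M}+\log M)/\varepsilon)$ queries, where the hidden factor is polylogarithmic in $d\log M$. For identifying one of $M$ unitaries on $\CC^d$ that are pairwise $\varepsilon$ apart, this is optimal up to a factor polylogarithmic in $d$, whenever $d<M\le 2^{d^2}$ and $\varepsilon$ is below an absolute constant. Thus one formula describes, up to logarithms, both Kothari's bound for Boolean oracles and the cost of process tomography. It also determines, up to logarithms and with the same access, the query complexity of learning quantum circuits in diamond distance.

The algorithm is obtained from a classical one that uses noisy matrix--vector products. We prove that any classical algorithm of this kind with total signal energy $T$ can be simulated with $O(1+\sqrt{T\log M})$ quantum queries. We then give a halving algorithm, with a step based on convex geometry, that reaches constant accuracy with energy $\widetilde O(d+\log M)$.
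\end{abstract}

\section{Introduction}
\label{sec:intro}

Many quantum algorithms receive their input as a unitary that does not encode a string. It may be the time evolution of a physical system, a circuit that prepares a state, or a block encoding of a matrix. In this paper we ask how many queries are needed to determine such an input when it comes from a known list.

For strings this is the oracle identification problem, and the answer is known. Improving on Ambainis et al.~\cite{AIK04,AIK07}, Kothari proved the following.

\begin{theorem}[\cite{Kot14}]\label{thm:kothari}
For $N<M\le 2^N$, the bounded-error quantum query complexity of identifying an $N$-bit string from a worst-case set of $M$ candidates is $\Theta\Big(\sqrt{\frac{N\log M}{\log(N/\log M)+1}}\Big)$.
\end{theorem}

A Boolean oracle is equivalent to a diagonal unitary with entries $\pm1$. We remove this restriction. For a finite set $\C$ of unitaries on $\CC^d$, let $\uip(\C)$ be the problem of identifying an unknown $U\in\C$ with probability at least $2/3$, and let $Q(\uip(\C))$ be its query complexity. \emph{Throughout the paper, a query is one application of controlled-$U$ or controlled-$U^\dagger$, and all other computation is free.} Let $Q(d,M,\varepsilon)$ be the maximum of $Q(\uip(\C))$ over sets of at most $M$ unitaries on $\CC^d$ that are pairwise at distance at least $\varepsilon$ in operator norm.

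Several cases are understood. Diagonal unitaries with $M=d$ include unstructured search, which costs $\Theta(\sqrt d)$. At the other extreme, a net of the whole unitary group has $\log M\approx d^2$, and Haah et al.\ showed that process tomography costs $\Theta(d^2/\varepsilon)$~\cite{HKOT23}. Reflections about subspaces of dimension $r$ have $\log M\approx dr$ and can be learned with $\widetilde O(dr/\varepsilon)$ queries~\cite{CGW24}. Each of these algorithms is tailored to its family.

General sets of unitaries have been studied in \cite{CDR13,ZLK24,HLS26}. Zhao et al.~\cite{ZLK24} learn quantum circuits by selecting from a net, a method that makes $\widetilde O(d\log M/\varepsilon)$ queries. With inverses one expects to replace $d$ by $\sqrt d$, since comparing two unitaries costs $\Theta(\sqrt d/\varepsilon)$~\cite{BW26}. But $\sqrt d\log M$ is still wrong in each of the harder examples. It loses a factor of about $\sqrt{\log M}$ for Boolean oracles, and it gives $d^{5/2}$ for tomography.

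Our main result is the correct bound. It applies to any matrix that appears as a block of the oracle, and it does not depend on the number of rows or on the dimension of the oracle.

\begin{theorem}\label{thm:main}
Let $(U_x)_{x\in X}$ be a finite family of unitaries. Let $A_x$ be the submatrix of $U_x$ given by a fixed set of $d$ columns and a fixed set of rows, and suppose that $A_x$ takes at most $M\ge2$ values. For every $0<\varepsilon<1$ there is a quantum algorithm that, for each $x$, outputs with probability at least $9/10$ a matrix $B$ with $\norm{A_x-B}\le\varepsilon$, and makes
\[
\frac{\sqrt{d\log M}+\log M}{\varepsilon}\cdot\log^{O(1)}(2+d\log M)
\]
queries to $U_x$.
\end{theorem}

Together with a lower bound, proved in Appendix~\ref{app:lb}, this settles the identification problem up to logarithms.

\begin{theorem}\label{thm:tight}
There is a constant $\varepsilon_0>0$ such that for $d\ge2$, $d<M\le2^{d^2}$ and $0<\varepsilon\le\varepsilon_0$,
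\[
\Omega\left(\frac{\sqrt{d\log M/\log d}+\log M}{\varepsilon}\right)\le Q(d,M,\varepsilon)\le\frac{\sqrt{d\log M}+\log M}{\varepsilon}\cdot\log^{O(1)}(2d).
\]
\end{theorem}

At constant separation, and for $d<M\le2^d$, arbitrary unitaries are therefore no harder to identify than Boolean oracles, apart from logarithms. For larger $M$ the dimension disappears from the bound, and we pay only for the bits that we output.

Kothari's algorithm does not extend directly. It searches for the first position where the oracle disagrees with a guess, and it saves queries because the earlier positions never need to be examined again. A general matrix has no positions. Two candidates can nearly agree on every basis vector and still be far apart on some subspace, and that subspace varies with the pair. Our proof uses two new tools.

The first is a simulation theorem (Section~\ref{sec:sim}). Consider a classical algorithm that adaptively chooses vectors $\varphi$ and receives $A_x\varphi$ plus standard Gaussian noise. Call $\sum|\varphi|^2$ its \emph{energy}. We show that an algorithm of energy $T$ can be simulated with $O(1+\sqrt{T\log M})$ quantum queries. The same holds if the algorithm applies certain functions of $A_x$ in place of $A_x$. This is a continuous counterpart of a theorem of Lin and Lin, who simulate a decision tree of depth $T$ with $O(\sqrt{TG})$ queries if at most $G$ of its answers are guessed wrongly~\cite{LL16}; see also \cite{BT20,Tag21}. As in \cite{Kot14}, we add up solutions of a semidefinite program whose costs depend on the input. We use Belovs's version of the program for unitary oracles~\cite{Bel15}.

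The second tool reduces the energy from the obvious $d\log M$ to about $d+\log M$ (Section~\ref{sec:alg}). We want to locate the subspace on which our current guess is wrong. A noisy power iteration~\cite{HP14} gives one random vector from this subspace. If few candidates could have produced the vector, we discard the others, as in the halving algorithm. Otherwise the vector lies near a small set of ``popular'' vectors, and halving makes little progress. In that case we project the vector onto the convex hull of this set and differentiate the projection. The Jacobian has small trace, yet it nearly fixes the \emph{entire} unknown subspace. So a single sample lets us continue in a smaller dimension, where samples are cheaper.

Section~\ref{sec:apps} has two applications. For each individual set $\C$, the classical energy determines $Q(\uip(\C))$ to within a factor $O(\log M)$. For $n$-qubit circuits with $g$ gates, where $\Omega(n^2)\le g\le4^n$, learning to small error $\varepsilon$ in diamond distance takes $(\sqrt{2^ng}+g)/\varepsilon$ queries, up to a factor polynomial in $n$ and $\log(1/\varepsilon)$. The bounds of \cite[Theorem 3]{ZLK24} for this problem are $\Omega(2^{n/2}/\varepsilon)$ and $\widetilde O(2^ng/\varepsilon)$ in this range, the latter without inverse queries. Section~\ref{sec:open} discusses what remains open.

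\section{Identification algorithm}
\label{sec:alg}

This section is classical. We define the model of noisy products and show how to learn a matrix to constant accuracy in it. The conversion to a quantum algorithm comes in Section~\ref{sec:sim}.

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_F$ for the Frobenius norm. Inner products are antilinear in the first argument, and $\log$ has base 2. The circular complex Gaussian with mean $a$ and covariance $W$ is $\CN(a,W)$. Thus $\CN(0,I)$ on $\CC^n$ has density $\pi^{-n}e^{-|z|^2}$, and each real coordinate has variance $1/2$.

Put
\[
R_x=\begin{pmatrix}0&U_x\\U_x^\dagger&0\end{pmatrix},\qquad \Delta_{xy}=(R_x-R_y)\otimes I,
\]
where $I$ acts on an arbitrary auxiliary Hilbert space. The matrix $R_x$ is Hermitian and unitary, and a query to it costs two queries to $U_x$.

\begin{definition}
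A family of matrices $(F_x)_{x\in X}$ has \emph{cost at most $\Lambda$} if there are operators $\Upsilon_x,\Phi_x$ of norm at most $\sqrt\Lambda$ such that $F_x-F_y=\Upsilon_x^\dagger\Delta_{xy}\Phi_y$ for all $x,y\in X$.
\end{definition}

This is an instance of the relative $\gamma_2$-norm of \cite{Bel15}. We need the following rules, which are proved in Appendix~\ref{app:rules}. Let $f(u)=1/(1+e^{-u})$.

\begin{lemma}\label{lem:rules}
A fixed submatrix of $R_x$ has cost at most $1$. Suppose that $F$ and $F'$ have cost at most $\Lambda$ and $\Lambda'$.
\begin{enumerate}
\item[(a)] $F^\dagger$ has cost at most $\Lambda$, with $F_x^\dagger-F_y^\dagger=\Phi_x^\dagger\Delta_{xy}\Upsilon_y$.
\item[(b)] For a fixed scalar $c$ and a fixed matrix $B$, the family $cF+F'+B$ has cost at most $|c|\Lambda+\Lambda'$.
\item[(c)] $FF'$ has cost at most $\Lambda\max_x\norm{F'_x}+\Lambda'\max_x\norm{F_x}$.
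\item[(d)] If every $F_x$ is Hermitian, then $f(F)$ has cost at most $\Lambda/4$.
\end{enumerate}
\end{lemma}

\begin{definition}
A \emph{probe} consists of a family $F$ of cost at most $\Lambda$ and a vector $\varphi$. On input $x$, its answer is a fresh sample from $\CN(F_x\varphi,I)$. Its \emph{energy} is $\Lambda^2|\varphi|^2$.

A \emph{probing algorithm} makes a bounded number of probes and returns one of finitely many outputs. The probes, their factorizations and the output are measurable functions of the earlier answers. The algorithm has \emph{energy at most $T$} if its probes have total energy at most $T$ for every sequence of answers.
\end{definition}

A probe with $\varphi=0$ is a free source of randomness.

For the rest of this section, $(A_x)$ is a family of matrices with $d$ columns and norm at most $1$. It has cost at most $\Lambda$ and takes at most $M$ values. Every family that we probe is a function of $A_x$, so here we identify inputs with the same $A_x$ and assume $|X|\le M$. The true input is $x$. Set
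\[
m=\lceil\log M\rceil,\qquad \ell=\max\{\ell_0,\lceil\log(dm)\rceil\},\qquad h=2\ell,\qquad p=2h,\qquad L=\ell^{40},
\]
where $\ell_0$ is a sufficiently large absolute constant. In particular $d$, $m$ and $L$ are at most $2^\ell$. We have not tried to optimize the powers of $\ell$.

\subsection{Basic algorithm}

The simplest strategy is to probe $A$ and fit the answers by least squares.

\begin{lemma}\label{lem:ls}
Probe $A$ with vectors $\varphi_1,\varphi_2,\ldots$ that are fixed in advance, and let $w_1,w_2,\ldots$ be the answers. Let $B$ be a candidate $A_y$ that minimizes $\sum_i|w_i-A_y\varphi_i|^2$. With probability at least $1-e^{-\ell}$,
\[
\sum_i|(A_x-B)\varphi_i|^2\le4(m+\ell).
\]
\end{lemma}

\begin{proof}
Fix $y$ and let $s=\sum_i|(A_x-A_y)\varphi_i|^2$. The residual of $y$ minus the residual of $x$ is a real Gaussian with mean $s$ and variance $2s$. It is nonpositive with probability at most $e^{-s/4}$. Take a union bound over at most $e^m$ candidates.
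\end{proof}

Probing every basis vector with squared length $256(m+\ell)$ gives $\norm{A_x-B}\le\norm{A_x-B}_F\le1/8$. The energy is about $\Lambda^2dm$, which leads to about $\Lambda\sqrt d\,m$ quantum queries. This is wasteful when the error of our guess is confined to a small subspace. If we knew that subspace, we would probe only there.

\subsection{Locating a hidden subspace}

The next lemma recovers an approximate support of a Gaussian from one noisy sample. It requires only that the sample tends to lie near a known set with few points.

\begin{lemma}\label{lem:jac}
Let $K\subset\CC^D$ be the convex hull of $N$ points of norm at most $\rho$. There is a map $w\mapsto\Pi_K(w)$ from vectors to orthogonal projectors, depending only on $K$, with the following property. For any $W\succeq0$, if $w\sim\CN(0,W+I)$, then
\[
\E\rank\Pi_K(w)\le4\rho\sqrt{\ln N},\qquad
\E\Tr\big[(I-\Pi_K(w))W\big]\le2\sqrt{\Tr W\cdot\E\dist(w,K)^2}.
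\]
\end{lemma}

The proof applies Stein's identity~\cite{Ste81} to the projection onto $K$. Its use on the noise is the standard computation of degrees of freedom in statistics~\cite{MW00}. The second inequality comes from using it on the signal as well.

\begin{proof}
View $\CC^D$ as $\mathbb R^{2D}$, and let $u(w)$ be the point of $K$ nearest to $w$. The map $u$ is $1$-Lipschitz and is the gradient of the convex function $(|w|^2-\dist(w,K)^2)/2$. Hence, almost everywhere, it has a real symmetric Jacobian $J(w)$ with $0\preceq J(w)\preceq I$. Let $\Pi_K(w)$ project onto the complex span of the eigenvectors of $J(w)$ with eigenvalue at least $1/2$. Set $\Pi_K(w)=0$ on the exceptional null set. Then
\begin{equation}\label{eq:round}
\rank\Pi_K\le2\Tr J,\qquad |(I-\Pi_K)a|^2\le2\re\ip{a}{(I-J)a}\quad\text{for all }a.
\end{equation}

Write $w=v+z$ with independent $v\sim\CN(0,W)$ and $z\sim\CN(0,I)$. Let $\Sigma$ be the real covariance matrix of $v$. Gaussian integration by parts, in $z$ and in $v$ respectively, gives
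\[
\E\re\ip{z}{u(w)}=\tfrac12\E\Tr J(w),\qquad \E\re\ip{v}{u(w)}=\E\Tr[J(w)\Sigma].
\]
Since $u(w)\in K$, the quantity $\re\ip{z}{u(w)}$ is at most the maximum of $N$ centered Gaussians of variance at most $\rho^2/2$. That maximum has mean at most $\rho\sqrt{\ln N}$. With \eqref{eq:round}, this proves the first claim.

For the second, average \eqref{eq:round} over an independent $a\sim\CN(0,W)$ to get $\Tr[(I-\Pi_K)W]\le2\Tr[(I-J)\Sigma]$. Since $\E\ip vz=0$,
\[
\E\Tr[(I-J)\Sigma]=\E\re\ip{v}{w-u(w)}\le\sqrt{\E|v|^2\cdot\E\dist(w,K)^2}.\qedhere
\]
\end{proof}

We now combine this lemma with halving. Let $(F_y)$ be a family of $d\times d$ matrices with $0\preceq F_y\preceq I$ and cost at most $\Lambda_F$, and let $k\ge1$. Think of $F_x$ as a smoothed projector of rank about $k$.

The algorithm keeps a set $S$ of candidates, all with $\Tr F_y^2\le k$, and a known projector $P$ of rank $D>L^7k$. All vectors below lie in the range of $P$. Put $G_y=PF_yP$. Let $V_y$ be the span of the eigenvectors of $G_y$ with eigenvalue greater than $1/2$. For $y\in S$ we have $\dim V_y\le4k$.

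\paragraph{Samples.} Define $\gamma>0$ by $\gamma^{p}=LD/k$. Then $1\le\gamma^2\le2$, because $LD\le2^h$. Start from $w_0\sim\CN(0,P)$. Obtain $w_{t+1}$ by probing $F$ with $\gamma w_t$ and applying $P$ to the answer. We call $w_h$ a \emph{sample}. Its distribution is $\CN(0,W+P)$, where
\begin{equation}\label{eq:W}
W=\sum_{t=1}^h(\gamma G_x)^{2t}\succeq\frac{LD}{k}\,G_x^p.
\end{equation}
If $\Tr F_x^2\le k$, then
\begin{equation}\label{eq:size}
\Tr W\le h\gamma^p\Tr G_x^2\le hLD,\qquad \E|w_t|^2\le2hLD\quad(0\le t\le h).
\end{equation}

\paragraph{Popular vectors.} Say that $y$ \emph{explains} $w$ if $\dist(w,V_y)\le2\sqrt D$. Call $w$ \emph{popular} if it is explained by at least $e^{-D/L^6}|S|$ members of $S$. Among the popular vectors of norm at most $\rho=\sqrt{L^3D}$, choose a maximal set whose pairwise distances exceed $6\sqrt D$. Let $K$ be the convex hull of this set and $0$.

This set is small. Consider its members that are explained by a fixed $y\in S$. Their projections to $V_y$ have norm at most $\rho$ and are more than $2\sqrt D$ apart. The real dimension of $V_y$ is at most $8k$, so by a volume comparison there are at most $(1+L^{3/2})^{8k}$ of them. By double counting, $K$ is the convex hull of $N$ points with
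\begin{equation}\label{eq:N}
\ln N\le1+D/L^6+8k\ln(1+L^{3/2})\le2D/L^6.
\end{equation}

\begin{algorithm}
\caption{$\textsc{Locate}(F,k)$\label{alg:locate}}
\begin{algorithmic}[1]
\State $S\gets\{y:\Tr F_y^2\le k\}$ and $P\gets I$
\While{$D=\rank P$ exceeds $L^7k$}
\State Draw $L^3$ samples.
\If{some sample is not popular}
\State Let $w$ be the first such sample, and set $S\gets\{y\in S: y\text{ explains }w\}$.
\Else
\State Draw a fresh sample $w$, and set $P\gets\Pi_K(w)$.
\EndIf
\EndWhile
\State \Return $P$
\Statex Abort and return $0$ if $S$ is ever empty, if a new $P$ has rank greater than $D/2$, or if the next probe would take the total energy above $\Lambda_F^2L^{12}(d+m)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:locate}
Algorithm~\ref{alg:locate} has energy at most $\Lambda_F^2L^{12}(d+m)$ and returns a projector $P$ of rank at most $L^7k$. If $\Tr F_x^2\le k$, then with probability at least $1-\ell^{-6}$,
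\[
\Tr[(I-P)F_x^p]\le k\ell^{-10}.
\]
\end{lemma}

\begin{proof}
The first sentence holds by construction. Assume $\Tr F_x^2\le k$. We analyze the algorithm without the energy limit, and bound the probability that it crosses the limit.

\emph{Energy.} An update of $S$ that leaves it nonempty lowers $\ln|S|$ by at least $D/L^6\ge1$. An update of $P$ that does not abort at least halves $D$. So there are at most $\ell$ updates of $P$ and at most $2^{\ell+1}$ iterations, and the sum of $D$ over all iterations is at most $L^6m+3d$.

By \eqref{eq:size}, a sample has expected energy at most $4\Lambda_F^2h^2LD$. The expected total is therefore at most $\Lambda_F^2L^{11}(d+m)$. The limit is crossed with probability at most $1/L$.

\emph{The true input stays in $S$.} On the orthogonal complement of $V_x$ we have $(\gamma G_x)^2\preceq I/2$, so there a sample has covariance at most $2I$. For $z\sim\CN(0,I_D)$, the Chernoff bound gives $\Pr[|z|^2>2D]\le(2/e)^D$. Hence $x$ fails to explain a given sample with probability at most $(2/e)^L$.

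\emph{One update of $P$.} Call an iteration \emph{misleading} if all its $L^3$ samples are popular, although a sample is unpopular with probability greater than $L^{-2}$. Each iteration is misleading with probability at most $e^{-L}$.

Consider an update of $P$ that is not misleading, and condition on everything before the fresh sample $w$. A centered circular Gaussian satisfies $\E|w|^4\le2(\E|w|^2)^2$, so $\E|w|^4\le8(hLD)^2$. In particular $\Pr[|w|>\rho]\le L^{-2}$. Thus, except with probability $2L^{-2}$, the sample is popular and has norm at most $\rho$, and then $\dist(w,K)\le6\sqrt D$. In all cases $\dist(w,K)\le|w|$. By Cauchy--Schwarz,
\[
\E\dist(w,K)^2\le36D+4hD\le5hD.
\]
Let $P'=\Pi_K(w)$. Lemma~\ref{lem:jac}, applied in the range of $P$ with \eqref{eq:size} and \eqref{eq:N}, gives
\[
\E\rank P'\le D/L,\qquad \E\Tr[(P-P')W]\le5hD\sqrt L.
\]
So the update aborts with probability at most $2/L$. Define its \emph{loss} to be the nonnegative number $p\Tr[(P-P')G_x^p]$. By \eqref{eq:W}, the expected loss is at most $5phk/\sqrt L=40k\ell^{-18}$.

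\emph{The losses add.} The matrix $P'F_xP'=P'G_xP'$ has the same nonzero eigenvalues as
\[
G_x^{1/2}P'G_x^{1/2}=G_x-G_x^{1/2}(P-P')G_x^{1/2}.
\]
The function $Y\mapsto\Tr Y^p$ is convex, with gradient $pY^{p-1}$. Therefore
\[
\Tr(P'F_xP')^p\ge\Tr(PF_xP)^p-p\Tr[(P-P')G_x^p].
\]
If the algorithm does not abort, it follows that for the final projector $P$, the difference $\Tr F_x^p-\Tr(PF_xP)^p$ is at most the sum of the losses. Jensen's inequality in an eigenbasis of $PF_xP$ gives $\Tr(PF_xP)^p\le\Tr[PF_x^p]$. Hence $\Tr[(I-P)F_x^p]$ is also at most the sum of the losses.

By Markov's inequality, the losses of the updates that are not misleading sum to more than $k\ell^{-10}$ with probability at most $40\ell^{-7}$. The total failure probability is at most
\[
40\ell^{-7}+(2\ell+1)/L+2^{\ell+1}\big(e^{-L}+L^3(2/e)^L\big)\le\ell^{-6}.\qedhere
\]
\end{proof}

\subsection{Final algorithm}

Lemma~\ref{lem:locate} finds most of a subspace, while the operator norm is sensitive to every direction. We close this gap by boosting, in the form of matrix multiplicative weights~\cite{AK07}. Each round locates the directions on which the earlier guesses have accumulated error, and chooses a candidate that is accurate there. We do not know the dimensions of these subspaces, so we try every power of two.

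\begin{algorithm}
\caption{Final algorithm\label{alg:final}}
\begin{algorithmic}[1]
\For{$t=1,\ldots,\tau$, where $\tau=512\ell$,}
\State For every $y$, let $H_{t,y}=\frac14\sum_{s<t}(A_y-B_s)^\dagger(A_y-B_s)$.
\For{$\theta\in\{0,1,\ldots,\tau\}$ and $k\in\{1,2,4,\ldots,2^\ell\}$}
\State Let $F^\theta_y=f\big(H_{t,y}+(\ln(2p)-\theta)I\big)$ and $P_{\theta,k}\gets\textsc{Locate}(F^\theta,k)$.
\EndFor
\State For all $\theta,k$, probe $A$ with an orthonormal basis of the range of $P_{\theta,k}$, scaled by $\sqrt{\ell^{10}(m+\ell)/k}$.
\State Let $B_t$ be the least-squares candidate for the probes of the previous line.
\EndFor
\State \Return $\bar B=(B_1+\cdots+B_\tau)/\tau$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:energy}
Algorithm~\ref{alg:final} has energy at most $\Lambda^2\ell^{O(1)}(d+m)$. For every $x$, its output satisfies $\norm{A_x-\bar B}\le1/8$ with probability at least $9/10$.
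\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rules}, the families $H_t$ and $F^\theta$ have cost at most $\tau\Lambda$. There are $O(\ell^3)$ calls to \textsc{Locate}. For each of them, the least-squares probes have energy at most $\Lambda^2L^7\ell^{10}(m+\ell)$. This proves the energy bound.

With probability $1-O(\ell^{-3})\ge9/10$, the conclusion of Lemma~\ref{lem:ls} holds in every round, and that of Lemma~\ref{lem:locate} holds in every call with $\Tr(F^\theta_x)^2\le k$. Assume this, and drop the subscript $x$. Put $Z_t=\Tr e^{H_t}$, $Y_t=(A-B_t)/2$ and $E_t=Y_t^\dagger Y_t$, so that $0\preceq E_t\preceq I$. We claim that
\begin{equation}\label{eq:weak}
\Tr[e^{H_t}E_t]\le Z_t/1024.
\end{equation}

Fix an integer $0\le\theta\le\norm{H_t}$, and let $k$ be the least power of two that is at least $\max\{1,\Tr(F^\theta)^2\}$. Since $f(u)\le e^u$ and $Z_t\ge e^\theta$, we have $k\le4pe^{-\theta}Z_t$. Write $P=P_{\theta,k}$. Lemma~\ref{lem:ls} gives $\norm{Y_tP}_F^2\le k\ell^{-10}$. Inserting $I=P+(I-P)$ and using Lemma~\ref{lem:locate},
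\[
\Tr[(F^\theta)^pE_t]=\norm{Y_t(F^\theta)^{p/2}}_F^2\le2\norm{Y_tP}_F^2+2\Tr[(I-P)(F^\theta)^p]\le4k\ell^{-10}.
\]
If $\lambda$ is an eigenvalue of $H_t$ and $\theta=\lfloor\lambda\rfloor$, the corresponding eigenvalue of $(F^\theta)^p$ is at least $(1-\frac1{2p})^p\ge\frac12$. Hence $e^{H_t}\preceq2e\sum_{0\le\theta\le\norm{H_t}}e^\theta(F^\theta)^p$. It follows that
\[
\Tr[e^{H_t}E_t]\le32e\,p(\tau+1)\ell^{-10}Z_t,
\]
which implies \eqref{eq:weak}.

The Golden--Thompson inequality and $e^{E_t}\preceq I+2E_t$ now give $Z_{t+1}\le(1+\frac1{512})Z_t$. Since $Z_1=d$, we get $\norm{H_{\tau+1}}\le\ln d+\tau/512\le2\ell$. By convexity of the squared norm,
\[
\norm{A-\bar B}^2\le4\norm{H_{\tau+1}}/\tau\le1/64.\qedhere
\]
\end{proof}

\section{Simulation theorem for probing algorithms}
\label{sec:sim}

We now turn probing algorithms into quantum algorithms. Simulating the probes one by one would be awkward. A probe can have very little energy, and its quantum cost depends on how well we can predict its answer, which in turn depends on the input. We instead build one solution of the adversary program for the whole transcript.

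\subsection{The adversary bound for unitary oracles}

We use the following case of \cite[Theorems 10 and 11]{Bel15}, which extend the state conversion theorem of Lee et al.~\cite{LMR11} to unitary oracles.

\begin{theorem}[\cite{Bel15}]\label{thm:belovs}
Let $X$ be finite. For $x\in X$, let $O_x$ be a unitary and $\sigma_x$ a unit vector. Let $\mathsf{Adv}$ be the minimum of $\max_x\max\{|u_x|^2,|v_x|^2\}$ over vectors that satisfy
\[
1-\ip{\sigma_x}{\sigma_y}=\ip{u_x}{((O_x-O_y)\otimes I)v_y}\qquad\text{for all }x,y\in X.
\]
An algorithm that prepares $\sigma_x$ exactly for every $x$ makes at least $\mathsf{Adv}$ queries to $O_x$. For every fixed $\delta>0$, some algorithm prepares $\sigma_x$ to within distance $\delta$ with $O(1+\mathsf{Adv})$ queries.
\end{theorem}

Our vectors will lie in infinite-dimensional spaces. This is harmless: there are finitely many of them, so each space can be replaced by a finite-dimensional subspace.

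\subsection{Paying for prediction errors}

A \emph{predictor} for a probing algorithm guesses a vector $c$ before each probe $(F,\varphi)$, as a measurable function of the earlier answers. Its \emph{error} on input $x$ is the expected sum of $|F_x\varphi-c|^2$ over all probes.

\begin{theorem}\label{thm:sim}
Consider a probing algorithm of energy at most $T$.
\begin{enumerate}
\item[(a)] If it has a predictor with error at most $\Gamma>0$ on every input, then a quantum algorithm samples its output, to within total variation distance $1/100$, with $O(1+\sqrt{T\Gamma})$ queries.
\item[(b)] If $X$ can be split into $M\ge2$ parts such that every probed family is constant on each part, then $O(1+\sqrt{T\log M})$ queries suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
By rescaling $F$ and $\varphi$, assume that every probed family has cost at most $1$. By padding, assume that the number of probes is fixed and that all answers lie in $\CC^n$. We may also assume $T>0$.

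(a) For $a\in\CC^n$, define the coherent state $\psi_a\in L^2(\CC^n)$ by
\[
\psi_a(w)=\pi^{-n/2}\exp\big(-\tfrac12|w|^2+\ip wa-\tfrac12|a|^2\big).
\]
Then $|\psi_a|^2$ is the density of $\CN(a,I)$, and a Gaussian integral gives
\[
\ip{\psi_a}{\psi_b}=e^{-\kappa(a,b)},\qquad \kappa(a,b)=\tfrac12|a|^2+\tfrac12|b|^2-\ip ab.
\]

Let $\mathbf w$ be a sequence of $t$ answers. It determines the next probe $(F,\varphi)$ and the next guess $c$. Put $a_x=F_x\varphi-c$. Define unit vectors by $\sigma_x^0=1$ and
\[
\sigma_x^{t+1}(\mathbf w,w)=\sigma_x^t(\mathbf w)\,\psi_{a_x}(w-c).
\]
Then $|\sigma_x^t|^2$ is the density of the first $t$ answers on input $x$. So a measurement that does not depend on $x$, applied to the final vector $\sigma_x$, produces the output of the probing algorithm. It suffices to prepare $\sigma_x$.

Write $\kappa=\kappa(a_x,a_y)$. Since $1-e^{-\kappa}=\kappa\int_0^1e^{-s\kappa}ds$,
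\begin{equation}\label{eq:step}
\ip{\sigma_x^t}{\sigma_y^t}-\ip{\sigma_x^{t+1}}{\sigma_y^{t+1}}
=\int\!\!\int_0^1\overline{\sigma_x^t(\mathbf w)}\,\sigma_y^t(\mathbf w)\,\ip{\psi_{\sqrt sa_x}}{\psi_{\sqrt sa_y}}\,\kappa\;ds\,d\mathbf w.
\end{equation}
We have $a_x-a_y=(F_x-F_y)\varphi$. The factorization of $F$ and Lemma~\ref{lem:rules}(a) give
\[
2\kappa=\ip{a_x}{a_x-a_y}-\ip{a_x-a_y}{a_y}
=\ip{\Upsilon_xa_x}{\Delta_{xy}\Phi_y\varphi}-\ip{\Phi_x\varphi}{\Delta_{xy}\Upsilon_ya_y}.
\]
Thus $\kappa=\ip{\alpha_x}{\Delta_{xy}\beta_y}$, where for a weight $\omega>0$ we set
\[
\alpha_x=\tfrac1{\sqrt2}\big(\omega^{1/2}\Upsilon_xa_x\oplus\omega^{-1/2}\Phi_x\varphi\big),\qquad
\beta_x=\tfrac1{\sqrt2}\big(\omega^{-1/2}\Phi_x\varphi\oplus(-\omega^{1/2}\Upsilon_xa_x)\big).
\]
Both vectors have squared norm at most $(\omega|a_x|^2+|\varphi|^2/\omega)/2$.

Let $u_x$ be the vector-valued function $(t,\mathbf w,s)\mapsto\sigma_x^t(\mathbf w)\,\alpha_x\otimes\psi_{\sqrt sa_x}$, and define $v_x$ in the same way from $\beta_x$. Summing \eqref{eq:step} over $t$ gives $1-\ip{\sigma_x}{\sigma_y}=\ip{u_x}{\Delta_{xy}v_y}$. The squared norms of $u_x$ and $v_x$ are expectations over the transcript on input $x$, so they are at most $(\omega\Gamma+T/\omega)/2$. Choose $\omega=\sqrt{T/\Gamma}$ and apply Theorem~\ref{thm:belovs} to the oracles $R_x$.

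(b) Fix an integer $r\ge4T$. Replace each probe $(F,\varphi)$ by $r$ probes $(F,\varphi/\sqrt r)$. The sum of their answers, divided by $\sqrt r$, is distributed like the original answer, and the energy is unchanged. Since $\norm{\Delta_{xy}}\le2$, the possible means of each new probe are now within distance $1$ of each other.

We need an estimate for this situation. Let $\mu=\CN(b,I)$ and $\nu=\sum_y\pi_y\,\CN(b_y,I)$, where $\pi$ is a distribution and $|b_y-b|\le1$ for all $y$. Let $c=\sum_y\pi_yb_y$. Then
\begin{equation}\label{eq:kl}
|b-c|^2\le4\KL(\mu\,\|\,\nu),
\end{equation}
with relative entropy in nats. To see this, let $\xi(w)=\re\ip{c-b}{w-b}/|c-b|$. Its mean is $0$ under $\mu$ and $|c-b|$ under $\nu$. Its second moment is $1/2$ under $\mu$ and at most $3/2$ under $\nu$. By Cauchy--Schwarz,
\[
|c-b|^2\le\int\xi^2(\sqrt\mu+\sqrt\nu)^2\cdot\int(\sqrt\mu-\sqrt\nu)^2.
\]
The first factor is at most $4$, and the second is at most $\KL(\mu\|\nu)$.

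Now use the standard Bayesian predictor (see \cite{YB99}). Put the uniform prior on the $M$ parts, and guess the posterior mean of $F_y\varphi$. Let $\mathbb P_x$ be the law of the transcript on input $x$, and let $\bar{\mathbb P}$ be the average of these laws under the prior. By \eqref{eq:kl} and the chain rule, the error on input $x$ is at most $4\KL(\mathbb P_x\|\bar{\mathbb P})$. This is at most $4\ln M$, because $\bar{\mathbb P}\ge\mathbb P_x/M$. Apply (a).
\end{proof}

\subsection{Algorithm analysis}

It remains to go from constant accuracy to accuracy $\varepsilon$. As in \cite{HKOT23}, we halve the error repeatedly and ask for higher confidence in the early, cheap stages.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J=\lceil\log(1/\varepsilon)\rceil$. At the start of stage $j=0,\ldots,J-1$ we hold a matrix $B$ that should satisfy $\norm{A_x-B}\le r=2^{-j}$. Initially $B=0$.

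Restrict the inputs to $X'=\{y:\norm{A_y-B}\le r\}$. On $X'$, the family $(A_y-B)/r$ has norm at most $1$, has cost at most $1/r$, and takes at most $M$ values. Theorems~\ref{thm:energy} and~\ref{thm:sim}(b) give a quantum algorithm with
\[
2^j\ell^{O(1)}\sqrt{(d+m)m}
\]
queries. If $x\in X'$, then with probability at least $0.89$ it yields a matrix within $r/8$ of $A_x$.

Run this algorithm $O(J-j)$ times, so that more than half of the results are within $r/8$ of $A_x$, except with probability $2^{-(J-j)}/10$. Let the new $B$ be any result that is within $r/4$ of more than half of the results. Then $\norm{A_x-B}\le3r/8\le r/2$. If $X'$ is empty or no result qualifies, we stop.

The failure probabilities sum to at most $1/10$. Since $\sum_j(J-j)2^j=O(1/\varepsilon)$ and $\sqrt{(d+m)m}\le\sqrt{dm}+m$, the number of queries is as claimed.
\end{proof}

For the upper bound of Theorem~\ref{thm:tight}, take $A_x=U_x$, learn it to error $\varepsilon/3$, and output the nearest candidate. In the range of that theorem, $\log(2+d\log M)=O(\log 2d)$.

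\section{Other applications}
\label{sec:apps}

\subsection{Individual sets of unitaries}

Theorem~\ref{thm:tight} concerns the hardest set of a given size. For an individual set of Boolean oracles, the quantum and classical complexities are closely related~\cite{SG04,ACL21}, and the largest possible gap was recently determined~\cite{AGM26}. Probing algorithms give such a relation for arbitrary unitaries.

Let $T(\C)$ be the infimum of the energies of algorithms that identify each member of $\C$ with probability at least $9/10$ and that probe only the family $R_x$, with $\Lambda=1$. These are classical algorithms that see $U\varphi$ and $U^\dagger\varphi$ through Gaussian noise.

\begin{theorem}
For every set $\C$ of $M\ge2$ unitaries,
\[
\Omega\big(\sqrt{T(\C)/\log M}\big)\le Q(\uip(\C))\le O\big(1+\sqrt{T(\C)\log M}\big).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:sim}(b). For the lower bound we adapt the entropy argument of \cite{ACL21}. Take an algorithm with $q=O(Q(\uip(\C)))$ queries and error $1/100$. Its final states $\sigma_x$ are pairwise at distance at least $1$.

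Let $\pi$ be a distribution on $\C$ with no atom larger than $0.99$. Then $\E_\pi|\sigma_x-\sigma|^2=\Omega(1)$ for every fixed vector $\sigma$. Choose $\sigma$ by formally running the algorithm with the contraction $\bar U=\E_\pi U_x$ in place of the oracle. The intermediate vectors of this run have norm at most $1$ and do not depend on $x$. Replacing the queries one at a time writes $\sigma_x-\sigma$ as a sum of $q$ terms. Up to a unitary, each term is $U_x-\bar U$ or its adjoint applied to a component of an intermediate vector. Hence $\E_\pi(R_x-\bar R)^2$, where $\bar R=\E_\pi R_x$, has an eigenvalue of size $\Omega(1/q^2)$.

Probe $R$ with a corresponding eigenvector of length $1/2$. By \eqref{eq:kl}, the answer has mutual information $\Omega(1/q^2)$ with $x$. Starting from any prior, repeat this with the current posterior until some atom exceeds $0.99$. The entropy is at most $\ln M$, so the expected number of probes is $O(q^2\log M)$. Stopping after $100$ times this bound leaves average success probability at least $0.98$.

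This holds for every prior, so the minimax theorem gives $T(\C)=O(q^2\log M)$.
\end{proof}

\subsection{Learning quantum circuits}

Theorem~\ref{thm:main} does not require the candidates to be far apart. It therefore applies to continuous families, by way of a fine net.

\begin{theorem}
There are constants $c,\varepsilon_0>0$ such that the following holds for $n\ge2$, $cn^2\le g\le4^n$ and $0<\varepsilon\le\varepsilon_0$. Let $U$ be an unknown $n$-qubit circuit of $g$ two-qubit gates. The number of queries to controlled-$U$ and controlled-$U^\dagger$ needed to learn $U$ to diamond distance $\varepsilon$, with probability $2/3$, is
\[
\Omega\left(\frac{\sqrt{2^ng}/n+g}{\varepsilon}\right)\qquad\text{and at most}\qquad\frac{\sqrt{2^ng}+g}{\varepsilon}\cdot\big(n+\log(1/\varepsilon)\big)^{O(1)}.
\]
\end{theorem}

\begin{proof}
Approximating each gate to within $\eta/g$ gives an $\eta$-net of these circuits in operator norm, with $\log M=O(g\log(ng/\eta))$. Take $\eta=(\varepsilon/2^n)^C$ for a large constant $C$, and apply Theorem~\ref{thm:main} to the net with accuracy $\varepsilon/10$. The number $q$ of queries obeys the stated bound, and $q\eta\le1/100$. Replacing a net point by a circuit within distance $\eta$ changes the final state by at most $q\eta$, so the algorithm works on all circuits. Output the net point nearest to its answer. The diamond distance is at most twice the operator distance, so the error is at most $\varepsilon$.

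The lower bound $\Omega(g/\varepsilon)$ is \cite[Theorem 4]{ZLK24}, which allows inverse and controlled queries. It implies our claim when $g\ge2^n$.

For $g<2^n$, take the strings $x$ of length $2^n$ and Hamming weight $k=\Theta(g/n^2)$, with $1\le k\le2^{n-1}$. Let $Z_x=\operatorname{diag}((-1)^{x_i})$. The unitary $e^{i\varepsilon Z_x}$ is a fixed phase times $k$ multiply controlled phase gates, so it has a circuit of $O(kn^2)\le g$ gates~\cite{BBC95}. Distinct strings give channels at diamond distance at least $2\sin2\varepsilon>2\varepsilon$. Identifying $x$ from $Z_x$ takes $\Omega(\sqrt{2^nk})$ queries, by the adversary method~\cite{Amb02} applied to pairs at Hamming distance two. Lemma~\ref{lem:scale} in Appendix~\ref{app:lb} supplies the factor $1/\varepsilon$.
\end{proof}

\section{Discussion and open questions}
\label{sec:open}

Theorem~\ref{thm:tight} is tight only up to logarithms, and the power of the logarithm in our proof is in the hundreds. For Boolean oracles and for full tomography, the bounds of \cite{Kot14,HKOT23} remain sharper. All of the large factor comes from Section~\ref{sec:alg}. Is $Q(d,M,\varepsilon)=O((\log M)/\varepsilon)$ whenever $\log M\ge d$?

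We assume that the unknown matrix is one of the candidates, or is extremely close to one. We do not know whether the same number of queries suffices when it is only within $\varepsilon/100$ of a candidate. The predictor of Theorem~\ref{thm:sim}(b) has no guarantee on such inputs.

Finally, our results concern queries only. The algorithm keeps an explicit list of candidates and projects onto a polytope with exponentially many vertices. Lemma~\ref{lem:jac} works just as well for any compact convex set of small Gaussian width, so families with a tractable convex relaxation may allow faster algorithms.

\appendix

\section{Lower bound}
\label{app:lb}

Here we prove the lower bound of Theorem~\ref{thm:tight}. The arguments are standard. We first show that slowing down a family of reflections multiplies its complexity.

\begin{lemma}\label{lem:scale}
Let $(Z_x)$ be a finite family of at least two distinct Hermitian unitaries whose identification takes $q_0$ queries. For $0<\theta\le1$, identifying $e^{i\theta Z_x}$ takes $\Omega(q_0/\theta)$ queries.
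\end{lemma}

\begin{proof}
Suppose that $q$ queries suffice, and let $\sigma_x$ be the final states. By Theorem~\ref{thm:belovs}, these states have $\mathsf{Adv}\le q$ for the oracles $e^{i\theta Z_x}$. Since
\[
e^{i\theta Z_x}-e^{i\theta Z_y}=i\sin\theta\,(Z_x-Z_y),
\]
they have $\mathsf{Adv}\le\theta q$ for the oracles $Z_x$. Preparing them approximately and taking a majority vote gives $q_0=O(1+\theta q)$. Any two of the slowed oracles are within distance $2\theta$, so also $\theta q=\Omega(1)$. Hence $q_0=O(\theta q)$.
\end{proof}

It now suffices to find hard families of Hermitian unitaries that are pairwise at least $2^{-16}$ apart, and to apply Lemma~\ref{lem:scale} with $\sin\theta=2^{16}\varepsilon$.

For $d<M\le2^d$, Theorem~\ref{thm:kothari} gives diagonal sign matrices that need $\Omega(\sqrt{d\log M/\log d})$ queries. For $M>2^d$, this term is at most $\log M$. So it remains to prove the bound $\Omega(\log M)$, which we do by counting dimensions as in \cite{FGGS99}.

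Let $n=\lceil\sqrt{\log M}/4\rceil$. Then $2n\le d$ and $M\le2^{16n^2}$. The Hermitian $n\times n$ matrices of norm at most $1$ form the unit ball of a real normed space of dimension $n^2$. By a volume comparison, this ball contains $M$ matrices $H_x$ that are pairwise at least $2^{-16}$ apart. The matrices
\[
Z_x=\begin{pmatrix}H_x&\sqrt{I-H_x^2}\\\sqrt{I-H_x^2}&-H_x\end{pmatrix}\oplus I_{d-2n}
\]
are Hermitian unitaries and are at least as far apart.

The final state of a $q$-query algorithm is a vector-valued polynomial of degree at most $q$ in the $2n^2$ real parameters of $H_x$ and $\sqrt{I-H_x^2}$. So all $M$ final states lie in a space of dimension at most $\binom{q+2n^2}{q}\le2^{q+2n^2}$. Their success probabilities sum to at most this dimension. Therefore
\[
q\ge\log M-2n^2-1\ge\tfrac34\log M-5.
\]
Since also $q\ge1$, we have $q=\Omega(\log M)$. \qed

\section{Proof of Lemma~\ref{lem:rules}}
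\label{app:rules}

For a submatrix of $R_x$, let $\Upsilon_x$ and $\Phi_x$ be the inclusions of the chosen rows and columns.

For (a), exchange $x$ and $y$ in the factorization and take adjoints, using $\Delta_{yx}^\dagger=-\Delta_{xy}$.

For (b), the matrix $B$ cancels in differences. Split $c$ between $\Upsilon$ and $\Phi$, and then stack the two factorizations, so that their auxiliary spaces form a direct sum. The squared norm of a stack is at most the sum of the squared norms.

For (c), write
\[
F_xF'_x-F_yF'_y=F_x(F'_x-F'_y)+(F_x-F_y)F'_y.
\]
Absorb $F_x$ into the left factor of the first term and $F'_y$ into the right factor of the second. Rescale the two factors of each term to balance their norm bounds, and stack.

For (d), the Fourier transform of the logistic density gives $f'(u)=\int e^{i\omega u}\,\nu(d\omega)$, where $\nu$ is the positive measure with density $\omega/(2\sinh\pi\omega)$. Its mass is $f'(0)=1/4$. For real $a$ and $b$,
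\[
f(a)-f(b)=(a-b)\int_0^1f'(sa+(1-s)b)\,ds.
\]
Comparing matrix elements between eigenvectors of $F_x$ and of $F_y$, we obtain
\[
f(F_x)-f(F_y)=\int\!\!\int_0^1e^{is\omega F_x}(F_x-F_y)e^{i(1-s)\omega F_y}\,ds\,\nu(d\omega).
\]
So $f(F)$ factors through the operators $(\omega,s)\mapsto\Upsilon_xe^{-is\omega F_x}$ and $(\omega,s)\mapsto\Phi_xe^{i(1-s)\omega F_x}$, with the auxiliary space tensored by $L^2(\nu\times ds)$. Each has squared norm at most $\Lambda/4$. \qed

\end{document}
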